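\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A short proof and a correction of the truncation bound for enriched Dirichlet process mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract:
Bhadra and Daniels state an exponential $L_1$ bound on the error made by truncating an enriched Dirichlet process mixture (EDPM) at cluster-specific levels. We bound this error using one observation: truncation does not affect the law of the data unless two subjects fall in the same tail. This proves their inequality for all large truncation levels, provided the concentration parameters are bounded below by a number greater than $\alpha_0\approx0.796$. Without such a restriction their theorem is false, and a normal mixture shows that $\alpha_0$ cannot be lowered. The same proof gives a corrected inequality that needs no restriction, in which each concentration parameter is increased by $1/2$ and the factor $4n$ is reduced to $n$.

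\section{Introduction}

The enriched Dirichlet process mixture (EDPM) \cite{wade2011,wade2014} is a model for nonparametric regression in which covariate clusters are nested in response clusters. Blocked Gibbs samplers and variational algorithms work with a finite version of it, so one needs to know how much the truncation changes the marginal density of the data.

For Dirichlet process mixtures, Ishwaran and James \cite{ij2001,ij2002} bounded this change through the probability that some subject reaches the tail of the stick-breaking series. Campbell et al.\ \cite{campbell2019} gained a factor of two and extended the method to normalized completely random measures. Bounds for nested priors appear in \cite{rodriguez2008,denti2023}, and Burns and Daniels \cite{burns2023} treated the EDPM. Bhadra and Daniels \cite{bhadra2026} keep $N$ response clusters, with $M_k$ covariate clusters inside the $k$th. Write $\alpha$ and $\alpha_k$ for their concentration parameters $\alpha^\theta$ and $\alpha_k^{\psi|\theta}$, and $\Delta$ for the $L_1$ distance between the truncated and untruncated marginal densities of $n$ subjects. Their main result \cite[Theorem 4.2]{bhadra2026} asserts that, as $N$ and all $M_k$ tend to infinity,
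\begin{equation}\label{eq:BD}
\Delta\le 4n\Big[e^{-(N-1)/\alpha}+e^{-\min_k (M_k-1)/\alpha_k}\big(1-e^{-(N-1)/\alpha}\big)\Big].
\end{equation}
In \cite{ij2001,burns2023}, expressions of this kind are offered only as approximations.

In this paper we keep the idea of Ishwaran and James that the two models agree outside a rare event, but we use a rarer event. A subject who is alone in a tail receives a fresh draw from the base measure under either prior. So only tails containing two or more subjects matter, and the proof reduces to the first two moments of a beta variable.

We do not prove \eqref{eq:BD} for all concentration parameters, because in that generality it is false. It fails, for example, when $n=2$, $\alpha=\alpha_k=1/2$ and $M_k=N\ge13$. We prove it as stated when the concentration parameters stay above a sharp threshold (Corollary \ref{cor:BD}), and we prove a corrected form in every case (Corollary \ref{cor:all}).

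Section \ref{sec:model} defines the two priors. Section \ref{sec:bound} gives the proof, a rule for choosing the truncation levels, and a comparison with earlier arguments. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:discussion} concludes.

\section{The EDPM and its truncation}\label{sec:model}

Given a random probability measure $P$, the subjects $i=1,\dots,n$ are generated independently by
\[
(\theta_i,\psi_i)\sim P,\qquad x_i\mid\psi_i\sim f(\cdot\mid\psi_i),\qquad y_i\mid x_i,\theta_i\sim f(\cdot\mid x_i,\theta_i),
\]
where the kernel densities are arbitrary. To construct $P$, draw $\theta_1^*,\theta_2^*,\dots$ independently from $P_{0\theta}$. Given these, draw independently, for all $k,j\ge1$,
\[
V_k\sim \mathrm{Beta}(1,\alpha),\qquad V_{j|k}\sim \mathrm{Beta}(1,\alpha_k),\qquad \psi^*_{j|k}\sim P_{0\psi|\theta}(\cdot\mid\theta_k^*).
\]
The untruncated prior is the law of the square-breaking series
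\[
P_\infty=\sum_{k\ge1}\sum_{j\ge1}p_k\,p_{j|k}\,\delta_{(\theta_k^*,\psi^*_{j|k})},\qquad
p_k=V_k\prod_{h<k}(1-V_h),\quad p_{j|k}=V_{j|k}\prod_{h<j}(1-V_{h|k}).
\]
Fix $N\ge2$ and positive integers $\mathbb M=(M_1,\dots,M_N)$. The truncation $P_N^{\mathbb M}$ is the same series after the sticks $V_N$ and $V_{M_k|k}$, $k\le N$, are reset to $1$. Let $m_\infty$ and $m_N^{\mathbb M}$ be the marginal densities of $(y,x)=(y_i,x_i)_{i\le n}$ under the two priors, so that
\[
\Delta=\int\big|m_N^{\mathbb M}(y,x)-m_\infty(y,x)\big|\,d(y,x).
\]

As in \eqref{eq:BD}, we write the bounds for given positive numbers $\alpha_k$. The proofs also allow $\alpha_k=\alpha^{\psi|\theta}(\theta_k^*)$. In that case each upper bound on $\Delta$ is to be averaged over the $\theta_k^*$.

The two series share every term with $k<N$ and $j<M_k$. Their total variation distance is therefore at most $1-\sum_{k<N}\sum_{j<M_k}p_kp_{j|k}$. Since the weights of $P_\infty$ sum to one, this tends to zero almost surely as $N$ and each $M_k$ tend to infinity, which is \cite[Theorem 4.1]{bhadra2026}.

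\section{A Short Proof of the Truncation Bound}\label{sec:bound}

\subsection{Truncation error}

For a concentration parameter $a>0$ and a truncation level $L\ge1$, define
\[
g(a,L)=\min\Big\{n\Big(\frac{a}{a+1}\Big)^{L-1},\ n(n-1)\Big(\frac{a}{a+2}\Big)^{L-1}\Big\}.
\]

\begin{theorem}\label{thm:main}
For every sample size, all concentration parameters and all truncation levels,
\begin{equation}\label{eq:main}
\Delta\le g(\alpha,N)+\Big[1-\Big(\frac{\alpha}{\alpha+1}\Big)^{N-1}\Big]\max_{k<N}g(\alpha_k,M_k).
\end{equation}
\end{theorem}

\begin{proof}
Let $(K_i,J_i)$ be the label of the atom drawn by subject $i$. Put the subject in the \emph{cell}
\[
C_i=\begin{cases}(K_i,\min\{J_i,M_{K_i}\})&\text{if }K_i<N,\\ 0&\text{if }K_i\ge N.\end{cases}
\]
Call $0$ and $(k,M_k)$, $k<N$, the \emph{tail cells}. Given the sticks and atoms, the $C_i$ are independent. Under either prior the tail cells have probabilities
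\[
w_0=\prod_{k<N}(1-V_k),\qquad w_k=p_k\prod_{j<M_k}(1-V_{j|k}),
\]
and any other cell $(k,j)$ has probability $p_kp_{j|k}$. None of these involves a stick that was reset. Hence $S=(\theta_1^*,\dots,\theta_{N-1}^*,C_1,\dots,C_n)$ has the same law under both priors.

Let $H$ be the event that some tail cell contains at least two subjects, and condition on a value of $S$ for which $H$ does not occur. Each occupied cell then uses a single label, and different cells use different labels. The atoms $\theta_k^*$, $k\ge N$, are independent of $(S,K_1,\dots,K_n)$. Given all the $\theta_k^*$, the $\psi^*_{j|k}$ are independent of each other and of the labels. So, under either prior, the parameters of the occupied cells are conditionally independent, with law
\[
\delta_{\theta_k^*}(d\theta)\,P_{0\psi|\theta}(d\psi\mid\theta)\ \text{ in cell }(k,j),
\qquad
P_{0\theta}(d\theta)\,P_{0\psi|\theta}(d\psi\mid\theta)\ \text{ in cell }0.
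\]
Thus $\Pr\{(y,x)\in\cdot\,,\,H^c\}$ is the same measure under both priors. The rest of each marginal has mass $\Pr(H)$, and so $\Delta\le2\Pr(H)$.

Given its probability $w$, a tail cell contains $Z\sim\mathrm{Binomial}(n,w)$ subjects. Both $Z$ and $Z(Z-1)$ are at least $2\cdot\mathbf 1\{Z\ge2\}$, so
\[
2\Pr(Z\ge2)\le\min\{n\,\E w,\ n(n-1)\,\E w^2\}.
\]
(If the $\alpha_k$ are random, do this count given the $\theta_k^*$ and average at the end.) The sticks are independent, and $\E(1-V)^r=a/(a+r)$ for $V\sim\mathrm{Beta}(1,a)$. The minimum therefore equals $g(\alpha,N)$ for $w_0$. Since $p_k^2\le p_k$, it is at most $g(\alpha_k,M_k)\,\E p_k$ for $w_k$. Summing over the tail cells and using $\sum_{k<N}\E p_k=1-\E w_0$ gives \eqref{eq:main}.
\end{proof}

It remains to compare powers with exponentials. The first entry of $g$ gives a version of \eqref{eq:BD} that always holds.

\begin{corollary}\label{cor:all}
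For every sample size, all concentration parameters and all truncation levels,
\begin{equation}\label{eq:corrected}
\Delta\le n\Big[e^{-(N-1)/(\alpha+\frac12)}+e^{-\min_k (M_k-1)/(\alpha_k+\frac12)}\big(1-e^{-(N-1)/(\alpha+\frac12)}\big)\Big].
\end{equation}
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} gives
\begin{equation}\label{eq:first}
\Delta\le n[u+v(1-u)],\qquad u=\Big(\frac{\alpha}{\alpha+1}\Big)^{N-1},\quad v=\max_{k<N}\Big(\frac{\alpha_k}{\alpha_k+1}\Big)^{M_k-1}.
\end{equation}
The bracket is nondecreasing in $u,v\in[0,1]$, and $\log(1+1/a)=\int_a^{a+1}ds/s\ge1/(a+\frac12)$ by convexity.
\end{proof}

The two entries of $g$ together give \eqref{eq:BD} itself. The function $\gamma(a)=a\log(1+2/a)$ increases from $0$ to $2$, because $\log(1+s)/s$ decreases from $1$ to $0$. Let $\alpha_0=0.7959\ldots$ be the solution of $\gamma(\alpha_0)=1$.

\begin{corollary}\label{cor:BD}
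Suppose that $\alpha$ and all $\alpha_k$ are at least $\alpha_*>\alpha_0$, and let $T=(\log n)/(\gamma(\alpha_*)-1)$. Then \eqref{eq:BD} holds, even with $e$ in place of $4$, as soon as $N$ and all $M_k$ are at least $1+T^2/2$.
\end{corollary}

\begin{proof}
Take $a\ge\alpha_*$ and $L\ge1+T^2/2$, and put $t=(L-1)/a$. If $t\ge T$, the second entry of $g(a,L)$ is at most $n^2e^{-\gamma(\alpha_*)t}\le ne^{-t}$. If $t<T$, then $\log(1+1/a)\ge1/a-1/(2a^2)$ shows that the first entry is at most
\[
n\exp\Big(-t+\frac{t^2}{2(L-1)}\Big)\le ne^{1-t}.
\]
In both cases $g(a,L)\le en\,e^{-(L-1)/a}$. Insert this in \eqref{eq:main}, and use $\alpha/(\alpha+1)\ge e^{-1/\alpha}$ in the square bracket.
\end{proof}

Each of these bounds becomes as small as desired when we take $N$ large and then each $M_k$ large.

\subsection{Choosing $N$ and $M_k$}

For $n\ge2$ and $0<\delta<1$, the least $L$ with $g(a,L)\le\delta$ is
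\[
L(a,\delta)=1+\Big\lceil\min\Big\{\frac{\log(n/\delta)}{\log(1+1/a)},\ \frac{\log(n(n-1)/\delta)}{\log(1+2/a)}\Big\}\Big\rceil.
\]
Following \cite{bhadra2026}, split a tolerance $\epsilon<1$ into a part $\epsilon_\theta$ for the response clusters and a part $\epsilon-\epsilon_\theta$ for the covariate clusters. By Theorem \ref{thm:main}, the levels $N=L(\alpha,\epsilon_\theta)$ and $M_k=L(\alpha_k,\epsilon-\epsilon_\theta)$ guarantee $\Delta\le\epsilon$. For $n=200$, $\epsilon_\theta=0.001$ and $\alpha=0.5,1,3$, this gives $N=12,17,36$. The corresponding values in \cite[Table 1]{bhadra2026} are $8,14,38$.

\subsection{Comparison with earlier arguments}

The argument in \cite{burns2023,bhadra2026} passes to the total variation distance between the laws of the latent parameters. It bounds this by the expectation of an expression involving the $n$th power of a double sum, linearizes the power, and then approximates the mean tail masses at both levels. The last step replaces $(a/(a+1))^{L-1}$ by the smaller number $e^{-(L-1)/a}$, so it does not preserve an upper bound. With exact moments that argument gives $4n[u+v(1-u)]$, which is four times \eqref{eq:first}. The proof of Theorem \ref{thm:main} treats both levels with one count, and it has no $n$th power to expand and no approximation to justify.

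The shortest rigorous arguments we know bound the error through the probability of using a discarded atom \cite{campbell2019}, or through the expected distance between the two random measures \cite{denti2023}. They give the first-moment rate in \eqref{eq:first}, and we claim no novelty for that rate. They cannot give \eqref{eq:BD} for any $\alpha$. When the atoms are distinct, both quantities are at least $\E\sum_{k>N}p_k=(\alpha/(\alpha+1))^N$, however large the $M_k$ are, and this eventually exceeds every multiple of $e^{-(N-1)/\alpha}$. Counting pairs of subjects removes this obstacle without adding a stage to the proof.

\section{Examples to assess the hypotheses}\label{sec:examples}

Nothing in this section is needed for the proofs above. It shows that neither hypothesis of Corollary \ref{cor:BD} can be dropped. We use the normal mixture
\begin{equation}\label{eq:normal}
x\mid\psi\sim\mathcal N(\psi,1),\qquad y\mid x,\theta\sim\mathcal N(\theta,\sigma^2),\qquad P_{0\theta}=P_{0\psi|\theta}=\mathcal N(0,1),
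\end{equation}
with $\alpha_k=\beta$ and $M_k=M$ for all $k$.

\subsection{Small concentration parameters}

\begin{proposition}\label{prop:lower}
In model \eqref{eq:normal}, for every $n\ge2$,
\begin{equation}\label{eq:lower}
\Delta\ge\frac{1}{3(1+\alpha)(1+\beta)}\Big[\alpha\Big(\frac{\alpha}{\alpha+2}\Big)^{N-1}+\beta\Big(\frac{\beta}{\beta+2}\Big)^{M-1}\Big].
\end{equation}
If $\min\{\alpha,\beta\}<\alpha_0$, then for each fixed $n\ge2$ the ratio of $\Delta$ to the right side of \eqref{eq:BD} tends to infinity along a sequence with $N,M\to\infty$.
\end{proposition}

\begin{proof}
Put $q=a/(a+2)$. Two labels drawn from stick-breaking weights with concentration $a$, truncated at $L$, coincide with probability
\[
s(a,L)=\sum_{l<L}\frac{2\,q^{l-1}}{(a+1)(a+2)}+q^{L-1}=\frac{1+aq^{L-1}}{1+a}.
\]
Without truncation the probability is $1/(1+a)$. So subjects $1$ and $2$ have the same label $(K,J)$ with probability $s(\alpha,N)s(\beta,M)$ under $P_N^{\mathbb M}$, and with probability $1/\{(1+\alpha)(1+\beta)\}$ under $P_\infty$.

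If the labels agree, $(x_1,x_2)$ is centered normal with correlation $1/2$, and $x_1x_2>0$ has probability $\frac12+\frac1\pi\arcsin\frac12=\frac23$. If they differ, $x_1$ and $x_2$ are independent centered normals and the probability is $\frac12$. The distance $\Delta$ is at least twice the difference between the two probabilities of any event. Hence
\[
\Delta\ge\frac13\Big[s(\alpha,N)s(\beta,M)-\frac1{(1+\alpha)(1+\beta)}\Big],
\]
and expanding the product gives \eqref{eq:lower}.

If $\alpha<\alpha_0$, let $N\to\infty$ with $(M-1)/\beta\ge(N-1)/\alpha$. The right side of \eqref{eq:BD} is at most $8ne^{-(N-1)/\alpha}$. By \eqref{eq:lower}, $\Delta$ is at least a positive constant times $e^{-\gamma(\alpha)(N-1)/\alpha}$, and $\gamma(\alpha)<1$. If $\beta<\alpha_0$, exchange the roles of $(\alpha,N)$ and $(\beta,M)$.
\end{proof}

For example, take $n=2$, $\alpha=\beta=1/2$ and $M=N$. Then $\Delta\ge\frac4{27}5^{-(N-1)}$, while \eqref{eq:BD} would give $\Delta\le16e^{-2(N-1)}$. These are incompatible once $(e^2/5)^{N-1}>108$, that is, for every $N\ge13$.

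\subsection{Large samples}

For any value of the concentration parameter, the levels at which \eqref{eq:BD} starts to hold cannot be chosen uniformly in the sample size and the kernel.

\begin{proposition}
Let $\alpha=\beta>0$. For every sufficiently large $N=M$, there are $n$ and $\sigma>0$ for which \eqref{eq:BD} fails in model \eqref{eq:normal}.
\end{proposition}

\begin{proof}
Take $n=\lfloor e^{(N-1)/\alpha}/16\rfloor$, so that the right side of \eqref{eq:BD} is at most $1/2$. Under $P_\infty$, the $\theta_i$ are a sample from a Dirichlet process with concentration $\alpha$ and a nonatomic base measure \cite{sethuraman1994}. The number of distinct values in such a sample is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i-1)$, $i\le n$ \cite{korwar1973}. Its mean and variance are both $\alpha\log n+O(1)=N+O(1)$. By the central limit theorem, it exceeds $N$ with probability tending to $1/2$. Under $P_N^{\mathbb M}$ it never exceeds $N$. So for large $N$ the two laws of $(\theta_1,\dots,\theta_n)$ are at $L_1$ distance at least $2/3$.

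Fix such an $N$ and let $\sigma\to0$. Under each prior, the law of $(y_1,\dots,y_n)$ converges weakly to that of $(\theta_1,\dots,\theta_n)$. The $L_1$ distance between laws $\mu,\nu$ on $\mathbb R^n$ is the supremum of $\int h\,d(\mu-\nu)$ over continuous $h$ with $|h|\le1$, so it is lower semicontinuous under weak convergence. Therefore $\liminf_{\sigma\to0}\Delta\ge2/3>1/2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The truncation error of an EDPM is at most twice the probability that two subjects share a tail cell. This one estimate gives the inequality of Bhadra and Daniels when the concentration parameters stay above $\alpha_0$, and the corrected inequality \eqref{eq:corrected} in every case. For fixed $n\ge2$, $\alpha$ and $\beta$, the bounds \eqref{eq:main} and \eqref{eq:lower} agree up to a factor that does not depend on $N$ or $M$. So $a/(a+2)$ is the exact worst-case rate of decay at each level. We have not decided whether \eqref{eq:BD} holds, with its constant $4$, at the boundary value $\alpha_*=\alpha_0$.

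Concentration parameters below $\alpha_0$ occur in practice. The estimates in the data analysis of \cite{bhadra2026} are $0.09$, $0.12$ and $0.22$. In that range, a guaranteed error level should be computed from \eqref{eq:main} and not from \eqref{eq:BD}.

\end{document}
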